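# Hessian-only minimization algorithms for second-order optimality and their complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic trust-region algorithm for unconstrained nonconvex optimization is described which uses no function values and evaluates the gradient once, at the starting point. It finds an $\epsilon$-approximate second-order point in $O(\epsilon^{-3})$ Hessian evaluations. This order is optimal even for methods receiving the function value, gradient and Hessian at every point they visit. More generally, the evaluation complexity under a budget of $K\ge1$ gradients is determined up to an absolute constant, and a sharp bound is given for a randomized variant. The last gradient cannot be removed: without it, merely finding a point with an almost positive semidefinite Hessian costs $\Theta(\epsilon^{-4})$ deterministic evaluations.

## 1 Introduction

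Does an efficient method for finding second-order points need to evaluate the gradient? The question is prompted by the work of Gratton and Toint [10], who showed that it need not evaluate the objective function. Their objective-function-free (OFFO) algorithm ASTR2 reduces the gradient's norm at the rate $O(k^{-1/2})$ and a second-order measure $\phi$ at the rate $O(k^{-1/3})$. The first rate was improved to $O(k^{-2/3})$ in [9], matching cubic regularization [13] and the lower bounds of [3, 5]. These algorithms all evaluate the gradient at every iteration.

We prove that *one gradient suffices to obtain the optimal rate for $\phi$, deterministically and without logarithmic loss*. Integrating the Hessian along the path of iterates does not achieve this. That path may consist of $\epsilon^{-3}$ steps of length $\epsilon$, and each step requires a gradient accurate to $\epsilon^2$, which leads to $\epsilon^{-6}$ evaluations. We instead integrate along chords of many different lengths, which nested proximal terms keep short. We also prove that our bounds cannot be improved by any algorithm with the same information.

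The closest earlier work we know is that of Arjevani et al. [3], who update stochastic gradient estimates by quadrature of Hessian-vector products and periodically refresh them. They choose the sign of negative-curvature steps at random, as do Li and Wright [11], who thereby tolerate gradient errors of the order of the first-order tolerance. The opposite trade-off, in which Hessians are scarce, is studied in [1, 8, 15]. We are not aware of earlier results on the present one. Our results concern information, and do not suggest that Hessians are cheaper than gradients.

Section 2 introduces the new HOTR (Hessian-Only Trust-Region) algorithms. Their complexity and its sharpness are established in Section 3. Section 4 treats a randomized variant, Section 5 the case without any gradient, and Section 6 concludes.

## 2 The HOTR class of minimization methods

### 2.1 Approximate optimality and evaluation counts

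We wish to minimize $f:\mathbb R^n\to\mathbb R$ from a point $x_0$, under the following assumptions.

**AS.1:** $f$ is twice continuously differentiable, with gradient $g$ and Hessian $H$.

**AS.2:** $\|H(x)-H(y)\|\le L\|x-y\|$ for all $x,y$.

**AS.3:** $f(x)\ge f(x_0)-\Delta$ for all $x$.

Here $L,\Delta>0$, and norms are Euclidean or induced. We call $x$ an *$(\epsilon_1,\epsilon_2)$-point* if $\|g(x)\|\le\epsilon_1$ and $\lambda_{\min}[H(x)]\ge-\epsilon_2$. The measure used in [10] is
$$\phi(x)=\max_{\|d\|\le1}-\big(g(x)^Td+\tfrac12d^TH(x)d\big).$$
It satisfies
$$\tfrac12\max[0,-\lambda_{\min}[H(x)]]\le\phi(x)\le\|g(x)\|+\tfrac12\max[0,-\lambda_{\min}[H(x)]].\tag{2.1}$$

An algorithm adaptively selects points, requests either $g$ or $H$ at each of them (one *evaluation*), and finally returns a point. Its evaluation budgets are never exceeded. Except in Corollary 3.2, it may use $L$, $\Delta$ and the tolerances. Worst cases are taken over all dimensions. The symbols $c$, $C$ and $\kappa$ denote positive absolute constants, whose values may change from one use to the next.

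Gradient differences will be estimated by the midpoint rule
$$Q_m(x,y)=\frac1m\sum_{i=1}^mH\Big(x+\frac{i-1/2}{m}(y-x)\Big)(y-x).$$
Since $g(y)-g(x)=\int_0^1H(x+t(y-x))(y-x)\,dt$, AS.2 gives
$$\|g(y)-g(x)-Q_m(x,y)\|\le\frac{L\|y-x\|^2}{4m}.\tag{2.2}$$

### 2.2 The HOTR class

Given a vector $v$ and $\sigma\ge0$, define
$$F_{x,v,\sigma}(y)=f(y)+(v-g(x))^T(y-x)+\tfrac12\sigma\|y-x\|^2 .$$
This function has gradient $v$ at $x$ and Hessian $H+\sigma I$. An inexact gradient of $f$ is thus the exact gradient of another function whose Hessian we can evaluate. The next procedure uses this observation recursively. It depends on a radius $h>0$ and on the scales
$$r_j=16^jh,\qquad\gamma_j=8^jLh^2\qquad(j\ge0).$$
It returns a point, which is *flagged* when it is nearly second-order critical.

> **Algorithm 2.1: MSTEP$(j,x,v,\sigma)$**
>
> **Step 0: Lowest level.** If $j=0$, compute a global minimizer $s$ of $v^Ts+\frac12s^T(H(x)+\sigma I)s$ subject to $\|s\|\le h$, and its multiplier $\lambda$. Return $x+s$, flagged if and only if $\lambda\le Lh$.
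>
> **Step 1: Proximal term.** Set $\sigma^+=\sigma+3\gamma_j/r_j$, $y_0=x$ and $i=0$.
>
> **Step 2: Gradient estimate.** Set $v_i=v+\sigma^+(y_i-x)+Q_{3\cdot64^j}(x,y_i)$.
>
> **Step 3: Recursion.** Set $y_{i+1}=\mathrm{MSTEP}(j-1,y_i,v_i,\sigma^+)$.
>
> **Step 4: Exit tests.** If $y_{i+1}$ is flagged, return it flagged. Otherwise, if $\|y_{i+1}-x\|\ge r_j/2$ or $i=127$, return it unflagged. Otherwise increase $i$ by one and go to Step 2.

> **Algorithm 2.2: HOTR**
>
> **Step 0: Initialization.** An integer $K\ge1$ and tolerances $\epsilon_1\in(0,\infty]$ and $\epsilon_2>0$ are given. Set $h=\min\big[\epsilon_2/(5L),\sqrt{\epsilon_1/(5L)}\big]$. Let $J$ be the least $j\ge0$ for which $\gamma_j>\epsilon_1/40$ or $\gamma_jr_j>12\Delta$. Set
> $$N=\Big\lfloor\frac{12\Delta}{\gamma_Jr_J}\Big\rfloor,\qquad p=\lfloor N/K\rfloor,\qquad m=3p\,32^J,\qquad k=0.$$
>
> **Step 1: Gradient estimate.** If $p+1$ divides $k$, set $v_k=g(x_k)$. Otherwise set $v_k=v_{k-1}+Q_m(x_{k-1},x_k)$.
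>
> **Step 2: New iterate.** Set $x_{k+1}=\mathrm{MSTEP}(J,x_k,v_k,0)$. If it is flagged or $k=N$, return it. Otherwise increase $k$ by one and go to Step 1.

Some comments may help in reading these algorithms.

1. For $K=1$, the gradient is evaluated at $x_0$ only. The quadratures need only Hessian-vector products.
2. Step 0 of MSTEP is a fixed-radius trust-region step, as in [12]. Nested proximal terms were used for another purpose in [2].
3. Level $j$ obtains a decrease of order $128^j$ within a radius of order $16^j$. Because $16^2>128$, the proximal weights are summable over the levels. Because $16^3<128^2$, so are the relative costs of quadrature.

The analysis rests on the following property.

**Lemma 2.1.** *Suppose that AS.1 and AS.2 hold. Let $x^+=\mathrm{MSTEP}(j,x,v,\sigma)$ and $F=F_{x,v,\sigma}$.*

*(i) We have $\|x^+-x\|\le r_j$, and the call evaluates at most $385\cdot128^j$ Hessians.*

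*(ii) If $x^+$ is unflagged, then $F(x)-F(x^+)\ge T_j:=\frac16(1+2^{-j})\gamma_jr_j$.*

*(iii) If $x^+$ is flagged, then $\|\nabla F(x^+)\|\le4\gamma_j$ and $\lambda_{\min}[\nabla^2F(x^+)]\ge-(5-3\cdot2^{-j})Lh$.*

**Proof.** The maximal number $n_j$ of evaluations satisfies $n_0=1$ and $n_j\le128(n_{j-1}+3\cdot64^j)$. Hence $n_j/128^j\le1+384\sum_{i\ge1}2^{-i}=385$. We prove the other claims by induction.

Let $j=0$ and $B=H(x)+\sigma I$. A global trust-region minimizer satisfies $(B+\lambda I)s=-v$, $B+\lambda I\succeq0$, $\lambda\ge0$ and $\lambda(h-\|s\|)=0$ [7, Corollary 7.2.2]. Therefore
$$v^Ts+\tfrac12s^TBs=-\tfrac12s^T(B+\lambda I)s-\tfrac12\lambda\|s\|^2\le-\tfrac12\lambda h^2 .$$
If $\lambda>Lh$, Taylor's theorem gives $F(x)-F(x^+)\ge(\frac12-\frac16)Lh^3=T_0$. Otherwise
$$\|\nabla F(x^+)\|\le\lambda h+\tfrac12Lh^2\le\tfrac32\gamma_0,\qquad\lambda_{\min}[\nabla^2F(x^+)]\ge-\lambda-Lh\ge-2Lh .$$

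Now let $j\ge1$. Whenever Step 2 is executed, $\|y_i-x\|<r_j/2$. Thus $\|x^+-x\|\le r_j/2+r_{j-1}\le r_j$. Put
$$F^+=F_{x,v,\sigma^+}=F+\frac{3\gamma_j}{2r_j}\|\cdot-x\|^2,\qquad e_i=v_i-\nabla F^+(y_i).$$
By (2.2),
$$\|e_i\|\le\frac{L(r_j/2)^2}{12\cdot64^j}=\frac{2^{-j}\gamma_j}{48}.$$
The functions $F_{y_i,v_i,\sigma^+}$ and $F^+$ have the same Hessian, so their gradients differ everywhere by $e_i$. If $y_{i+1}$ is unflagged, the induction hypothesis therefore yields
$$F^+(y_i)-F^+(y_{i+1})\ge T_{j-1}-\|e_i\|r_{j-1}\ge\frac{1+2^{1-j}-2^{-j}}{768}\,\gamma_jr_j=\frac{T_j}{128}.\tag{2.3}$$

Suppose that $x^+$ is unflagged. If 128 calls were made, (2.3) gives $F(x)-F(x^+)\ge F^+(x)-F^+(x^+)\ge T_j$. If not, then $\|x^+-x\|\ge r_j/2$, while $F^+(x^+)\le F^+(x)$ by (2.3). Hence $F(x)-F(x^+)\ge\frac38\gamma_jr_j\ge T_j$. This proves (ii).

If $x^+=y_{i+1}$ is flagged, then
$$\|\nabla F(x^+)\|\le4\gamma_{j-1}+\|e_i\|+3\gamma_j\le4\gamma_j .$$
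Since $3\gamma_j/r_j=3\cdot2^{-j}Lh$, we also have $\lambda_{\min}[\nabla^2F(x^+)]\ge-(5-6\cdot2^{-j})Lh-3\cdot2^{-j}Lh$. This proves (iii). $\square$

## 3 Second-order optimality with a budget of gradients

Define
$$\mathcal N_K=1+\frac{L^2\Delta}{\epsilon_2^3}+\frac{L^{1/2}\Delta}{\epsilon_1^{3/2}}+\frac{L\Delta^2}{K\epsilon_1^3},$$
and let $\mathcal N_\infty$ be the sum of the first three terms.

**Theorem 3.1.** *Suppose that AS.1–AS.3 hold. Then HOTR returns an $(\epsilon_1,\epsilon_2)$-point after at most $\kappa\,\mathcal N_K$ evaluations, of which at most $K$ are gradient evaluations.*

**Proof.** Since $p+1>N/K$, at most $\lfloor N/(p+1)\rfloor+1\le K$ gradients are evaluated. At most $p$ quadratures follow each of them. If $p=0$, every $v_k$ is exact. Otherwise (2.2) and Lemma 2.1(i) bound the error by $pLr_J^2/(4m)$, and $Lr_J^2=32^J\gamma_J$. In both cases,
$$\|v_k-g(x_k)\|\le\gamma_J/12.\tag{3.1}$$
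By Lemma 2.1(ii), an unflagged iteration then decreases $f$ by at least $T_J-\gamma_Jr_J/12\ge\gamma_Jr_J/12$. Having $N+1$ such iterations would contradict AS.3, so the returned point is flagged.

The definitions of $h$ and $J$ imply $\gamma_J\le\epsilon_1/5$. Lemma 2.1(iii) and (3.1) now show that, at the returned point, $\|g\|\le(4+\frac1{12})\gamma_J\le\epsilon_1$ and $\lambda_{\min}[H]\ge-5Lh\ge-\epsilon_2$.

It remains to count evaluations. Note that $\gamma_jr_j=128^jLh^3$. If $N=0$, the minimality of $J$ gives $128^J\le\max[1,1536\Delta/(Lh^3)]$. If $N\ge1$, then $(N+1)128^J\le24\Delta/(Lh^3)$. The calls to MSTEP and the gradients therefore account for at most $C(1+\Delta/(Lh^3))\le C\mathcal N_\infty$ evaluations.

Quadratures occur in Step 1 only if $N\ge1$. In that case $\gamma_Jr_J\le12\Delta$, so that $\gamma_J>\epsilon_1/40$. Their cost is at most
$$Nm\le\frac{3L(Nr_J)^2}{K\gamma_J}\le\frac{432L\Delta^2}{K\gamma_J^3}\le\frac{CL\Delta^2}{K\epsilon_1^3}.\qquad\square$$

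Comments:

1. Take $K=1$, $\epsilon_1=\epsilon/2$ and $\epsilon_2=\epsilon$. By (2.1), one gradient and $O(\epsilon^{-3})$ Hessians yield $\phi\le\epsilon$. The corresponding bounds in [9, 10, 13] involve $O(\epsilon^{-3})$ gradients.
2. The unrestricted optimum $\mathcal N_\infty$ is attained, up to an absolute factor, as soon as $K\ge\min[\Delta\epsilon_2^3/(L\epsilon_1^3),\,L^{1/2}\Delta\epsilon_1^{-3/2}]$.
3. The bound involves neither the dimension nor a Lipschitz constant for the gradient. The constant $\kappa$ is large and has not been optimized.

ASTR2 does not need to know $L$ or $\Delta$. Its rate for the best value of $\phi$ can also be obtained here without that knowledge.

**Corollary 3.2.** *There is a deterministic parameter-free algorithm which evaluates $g$ only at $x_0$, and $H$ at points $\xi_0,\xi_1,\dots$, with the following property. For every $f$ satisfying AS.1–AS.3, there is a constant $\kappa_f$ such that*
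$$\min_{j\le k}\phi(\xi_j)\le\frac{\kappa_f}{(k+1)^{1/3}}\qquad(k\ge0).$$

**Proof.** For $i\ge1$, let process $i$ run HOTR from $x_0$ with $K=1$, with both $L$ and $\Delta$ replaced by $i$, and successively with $\epsilon_1=\epsilon_2=2^{-l}$ for $l=0,1,\dots$. It evaluates $H$ at each returned point. All runs share $g(x_0)$. Assign evaluation $k$ to process $i$ when $k+1$ is an odd multiple of $2^{i-1}$.

Fix $i\ge\max[L,\Delta]$. By Theorem 3.1, process $i$ completes run $l$ within the first $C2^ii^38^l$ evaluations. By (2.1), that run produces a point with $\phi\le\frac32 2^{-l}$. The bound follows, after enlarging $\kappa_f$ to cover small $k$. $\square$

Unlike ASTR2, this scheme does not identify its best point, and we claim no bound on averages.

We next show that Theorem 3.1 is sharp in all its parameters. The term involving $K$ is the new one; the orders of the others are known [3, 5]. The periodic example adapts an idea of Chewi, Bubeck and Salim [6].

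**Theorem 3.3.** *Suppose that a deterministic algorithm makes at most $M$ evaluations, at most $K\ge1$ of them of the gradient, and returns an $(\epsilon_1,\epsilon_2)$-point for every $f$ satisfying AS.1–AS.3. Then $M+1\ge c\,\mathcal N_K$.*

**Proof.** Let $x_0=0$ and $K'=\min[K,M]$. We first prove, in dimension one and for finite $\epsilon_1$, that
$$(M+1)(K'+1)>\frac{L\Delta^2}{(48\epsilon_1)^3}.\tag{3.2}$$
This gives both terms of $\mathcal N_K$ that involve $\epsilon_1$.

Answer every gradient request by $-2\epsilon_1$ and every Hessian request by $0$. Let $X$ contain the evaluation points and the returned point, reduced modulo $d=\Delta/(2\epsilon_1)$. Define $X_g\subseteq X$ likewise, omitting the Hessian evaluations. Put $\nu=\lfloor(M+1)/(K'+1)\rfloor\ge1$.

Cut $(0,d)$ into $4(K'+1)$ equal open blocks. At most $K'+1$ of them meet $X_g$, and at most $K'+1$ contain more than $\nu$ points of $X$. Call the others good; they make up at least half of the blocks. Cut each good block into $6\nu$ open cells of width $w=d/(24\nu(K'+1))$. Select $\nu$ cells avoiding $X$ in its first third, and $\nu$ such cells in its last third.

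On a selected cell, let $u'$ be $L$ times the distance to the cell's boundary, with a positive sign in the first third and a negative sign in the last. Let $u'=0$ elsewhere, set $u(0)=0$, and extend $u$ periodically. Then $u'$ is $L$-Lipschitz and vanishes on $X$, while $u$ is nonnegative and vanishes on $X_g$. Moreover $u=\nu Lw^2/4$ on the middle third of each good block. The mean of $u$ is thus at least
$$\frac{\nu Lw^2}{24}\ge\frac{Ld^2}{24^3(M+1)(K'+1)}.$$

If (3.2) fails, this is at least $2\epsilon_1$. Scale $u$ down so that its mean equals $2\epsilon_1$, and set $f'=u-2\epsilon_1$. Then $f$ is periodic and $f\ge f(0)-2\epsilon_1d=f(0)-\Delta$. It satisfies AS.1–AS.3 and agrees with all the answers, yet $|f'|=2\epsilon_1$ at the returned point. This contradiction proves (3.2).

For the term involving $\epsilon_2$, we use a scaling that will be needed again. If $\|\nabla^3F\|\le C_0$ and $\|U\|\le1$, then
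$$f(x)=\alpha F(U^Tx/\rho),\qquad\rho=2C_0\epsilon_2/L,\qquad\alpha=2\epsilon_2\rho^2,\tag{3.3}$$
satisfies AS.2 and has Hessian $2\epsilon_2U\nabla^2F\,U^T$.

Apply Lemma A.2 to the correspondingly rescaled algorithm and to $F=-P_{M+1}$, where $P_{M+1}$ is defined in Lemma A.1. By Lemma A.1(ii) and induction, only the first $k-1$ entries of $\zeta_k$ can be nonzero. The last entry of $\zeta_{M+1}$ is thus zero, and Lemma A.1(iii) gives $\lambda_{\min}[H]\le-4\epsilon_2$ at the returned point. Hence $f$ must violate AS.3. Since $f(0)-\inf f\le8(M+1)\alpha$, we obtain $M+1\ge cL^2\Delta/\epsilon_2^3$. $\square$

The last argument allows every evaluation to return $f$, $g$ and $H$ together. In view of (2.1), the order $\epsilon^{-3}$ for obtaining $\phi\le\epsilon$ is therefore optimal with full information too.

## 4 A randomized HOTR variant

With one gradient, a deterministic algorithm needs of the order of $\epsilon_1^{-3}$ evaluations to obtain $\|g\|\le\epsilon_1$, whereas ASTR2 needs $O(\epsilon_1^{-2})$. Random quadrature closes this gap. The two proofs in this section follow Bakhvalov's arguments for numerical integration [4].

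**Theorem 4.1.** *Suppose that AS.1–AS.3 hold, and let $K=1$ and $\delta\in(0,1)$. In Step 1 of HOTR, take $m=\lceil(36N\,1024^J/\delta)^{1/3}\rceil$ and replace each midpoint by an independent uniform point of its subinterval. Then an $(\epsilon_1,\epsilon_2)$-point is returned with probability at least $1-\delta$, using one gradient and at most*
$$\kappa\Big(\mathcal N_\infty+\frac{L^{2/3}\Delta^{4/3}}{\delta^{1/3}\epsilon_1^2}\Big)$$
*Hessians.*

**Proof.** The quadrature error on each subinterval has conditional mean zero and norm at most $Lr_J^2/(2m^2)$. Thus $v_k-g(x_k)$, stopped at termination, is a martingale with second moment at most $NL^2r_J^4/(4m^3)$. By Doob's inequality, (3.1) fails for some $k$ with probability at most
$$\frac{36NL^2r_J^4}{m^3\gamma_J^2}=\frac{36N\,1024^J}{m^3}\le\delta .$$
(There is no quadrature if $N=0$.) The proof of Theorem 3.1 then applies, except that its last estimate becomes
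$$Nm\le N+\Big(\frac{36L^2(Nr_J)^4}{\delta\gamma_J^2}\Big)^{1/3}\le N+\frac{CL^{2/3}\Delta^{4/3}}{\delta^{1/3}\epsilon_1^2}.\qquad\square$$

Both orders $\epsilon_1^{-2}$ and $\epsilon_2^{-3}$ of [10] are thus available from a single gradient. The first is again sharp.

**Theorem 4.2.** *Fix $L$ and $\Delta$, and let $\epsilon_1$ be small enough. Suppose that a randomized algorithm evaluates $g$ only at $x_0$ and, for every $f$ satisfying AS.1–AS.3, achieves $\|g\|\le\epsilon_1$ with probability at least $1/2$. Then its budget is at least $cL^{2/3}\Delta^{4/3}\epsilon_1^{-2}$ Hessians.*

**Proof.** Let $n=1$, $x_0=0$, $d=\Delta/(300\epsilon_1)$ and $M=\lfloor(Ld^2/(160\epsilon_1))^{2/3}\rfloor$. Suppose that $M$ Hessians suffice. Cut $[0,d]$ into $2M$ equal cells. On each cell, let $f''$ be a symmetric tent of area $a=10\epsilon_1/\sqrt M$, multiplied by an independent uniform sign. Set $f''(x)=0$ for $x<0$, $f''(x)=L(x-d)$ for $x>d$, and $f'(0)=-100\epsilon_1$. The choice of $M$ ensures AS.2.

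By Kolmogorov's inequality, with probability at least $1-2Ma^2/(50\epsilon_1)^2=0.92$, we have $-150\epsilon_1<f'<-50\epsilon_1$ on $(-\infty,d]$. On this event, $f(0)-\inf f\le\Delta/2+C\epsilon_1^{3/2}L^{-1/2}\le\Delta$. So, with probability at least $0.46$, the returned point satisfies $x>d$ and
$$\big|-100\epsilon_1+aS+\tfrac12L(x-d)^2\big|\le\epsilon_1,\tag{4.1}$$
where $S$ is the sum of the signs.

Given the algorithm's random choices and observations, at least $M$ signs remain independent and uniform. Each value of $S$ then has probability at most $M^{-1/2}$, and (4.1) allows at most $\epsilon_1/a+1$ values. The probability of (4.1) is thus at most $0.1+M^{-1/2}$, which is below $0.46$ for small $\epsilon_1$. $\square$

## 5 Curvature guarantees without any gradient

Without any gradient, $\phi$ cannot be made small, because the functions $\frac12(x-x_*)^2$ cannot be told apart. One may still ask for the weaker guarantee $\lambda_{\min}[H(x)]\ge-\epsilon_2$, which involves only the Hessian.

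If random signs are allowed, $O(\epsilon_2^{-3})$ Hessians suffice in expectation by the argument used in [3, 11]. Indeed, when the guarantee fails, a step of length $2\epsilon_2/L$ along a randomly oriented leftmost eigenvector decreases $f$ by at least $2\epsilon_2^3/(3L^2)$ on average. By Theorem 3.1, one gradient can replace all these random signs. With neither, the order changes.

**AS.4:** $\|g(x_0)\|\le G$ for a known $G>0$.

**Theorem 5.1.** *Under AS.1–AS.4, a point with $\lambda_{\min}[H]\ge-\epsilon_2$ can be found deterministically, using no gradient and at most*
$$\kappa\Big(1+\frac{L^2\Delta}{\epsilon_2^3}+\frac{L^2G^2}{\epsilon_2^4}\Big)$$
*Hessians.*

**Proof.** The function $F_{x_0,0,\epsilon_2/2}$ has gradient zero at $x_0$ and Hessian $H+\frac12\epsilon_2I$. It satisfies AS.3 with $\Delta+G^2/\epsilon_2$ in place of $\Delta$. Apply HOTR to it with $K=1$ and tolerances $(\infty,\epsilon_2/2)$. $\square$

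**Theorem 5.2.** *Fix $L$, $\Delta$ and $G$, and let $\epsilon_2$ be small enough. Any deterministic algorithm which evaluates only Hessians and achieves $\lambda_{\min}[H]\ge-\epsilon_2$ under AS.1–AS.4 needs at least $cL^2G^2\epsilon_2^{-4}$ evaluations in the worst case. If a fixed bound $\|H\|\le L_1$, with $L_1>0$, is also imposed, it still needs at least $\epsilon_2^{-4}|\log\epsilon_2|^{-\kappa}$ evaluations.*

The example is a binary tree of long valleys with negative curvature, of which the algorithm can explore only one at a time. After the run we add a linear term, which leaves all Hessians unchanged. At every fork it raises the more explored branch, and this cancels almost all the decrease the algorithm appeared to make.

**Proof.** Take $x_0=0$, apply Lemma A.3 to the rescaled algorithm, and define $f$ from $\widetilde F$ by (3.3). Then AS.2 holds and $\lambda_{\min}[H]\le-2\epsilon_2$ at the returned point. Moreover,
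$$\|g(0)\|\le\frac{C\epsilon_2^2\sqrt M}{L},\qquad f(0)-\inf f\le\frac{C\epsilon_2^3M^\eta\log M}{L^2},\qquad\|H\|\le2\epsilon_2M^{1-\eta}(\log M)^C .$$
For the first claim, choose $\eta=0.7$ and $M=\lfloor cL^2G^2\epsilon_2^{-4}\rfloor$. The first bound is at most $G$ for small $c$, and the second tends to zero with $\epsilon_2$. For the second claim, choose $\eta=3/4$ and $M=\lfloor\epsilon_2^{-4}|\log\epsilon_2|^{-\kappa}\rfloor$. For large $\kappa$, all three bounds tend to zero. $\square$

## 6 Conclusions

The optimal order $\epsilon^{-3}$ for the measure $\phi$ requires no function values and only one gradient. We have also obtained the deterministic complexity for every positive gradient budget, up to an absolute constant. For the curvature condition alone, removing the last gradient raises the deterministic order from $\epsilon^{-3}$ to $\epsilon^{-4}$.

Two questions are left open. The example of Section 5 has very high dimension, and the complexity without gradients in fixed dimension is not settled here. Nor have we determined the randomized complexity when a few gradients may be evaluated at arbitrary points.

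## References

1. D. Adil, B. Bullins, A. Sidford and C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.
2. Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. NeurIPS, 2018.
3. Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari and K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. COLT, 2020. arXiv:2006.13476.
4. N. S. Bakhvalov. On the approximate calculation of multiple integrals (1959). English translation: *J. Complexity* 31, 2015.
5. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
6. S. Chewi, S. Bubeck and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. arXiv:2209.07513, 2022.
7. A. R. Conn, N. I. M. Gould and Ph. L. Toint. *Trust-Region Methods*. SIAM, 2000.
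8. N. Doikov, E. M. Chayti and M. Jaggi. Second-order optimization with lazy Hessians. ICML, 2023.
9. S. Gratton, S. Jerad and Ph. L. Toint. Convergence properties of an Objective-Function-Free Optimization regularization algorithm, including an $O(\epsilon^{-3/2})$ complexity bound. arXiv:2203.09947, 2022.
10. S. Gratton and Ph. L. Toint. OFFO minimization algorithms for second-order optimality and their complexity. arXiv:2203.03351, 2022.
11. S. Li and S. J. Wright. A randomized algorithm for nonconvex minimization with inexact evaluations and complexity guarantees. arXiv:2310.18841, 2023.
12. D. G. Luenberger and Y. Ye. *Linear and Nonlinear Programming*, 5th edition. Springer, 2021.
13. Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.* 108, 2006.
14. D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Comput. System Sci.* 26, 1983.
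15. W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.

## Appendix: technical lemmas

Fix a smooth even function $\omega:\mathbb R\to[0,2]$, constant for $|t|\ge2$, such that $\omega(t)=t^2$ for $|t|\le1$ and $1\le\omega(t)\le t^2$ for $|t|\ge1$. We shall use the following fact: for a sum of functions of disjoint sets of variables, the norm of the second or third derivative is at most the largest such norm among the summands.

The first lemma is a variant of the chain construction of [3].

**Lemma A.1.** *For $y\in\mathbb R^d$, let $P_d(y)=\sum_{i=1}^d\omega(y_{i-1})^2\omega(y_i)$, with $y_0=1$.*

*(i) We have $P_d(0)=0$, $\nabla P_d(0)=0$, $0\le P_d\le8d$, $\|\nabla P_d\|\le C\sqrt d$ and $\|\nabla^2P_d\|,\|\nabla^3P_d\|\le C$.*

*(ii) If $k\ge0$ and $y_i=0$ for all $i>k$, then the entries of $\nabla P_d(y)$ and the rows of $\nabla^2P_d(y)$ with index above $k+1$ vanish.*

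*(iii) If $i$ is the first index with $|y_i|<1$, then $\partial_i^2P_d(y)\ge2$.*

**Proof.** For (i), split the sum according to the parity of $i$; each part is a sum over disjoint variables. For (ii), every term involving an index above $k+1$ contains a factor $\omega(y_l)^2$ with $l>k$, which vanishes to fourth order. For (iii), $\partial_i^2P_d=2\omega(y_{i-1})^2+12y_i^2\omega(y_{i+1})$, the last term being absent if $i=d$. $\square$

The second lemma is the usual resisting rotation [5]. Say that a coordinate $i$ is *exposed* at $\zeta$ if the $i$th entry of $\nabla F(\zeta)$ or the $i$th row of $\nabla^2F(\zeta)$ is nonzero.

**Lemma A.2.** *Let $F\in C^2(\mathbb R^d)$, and consider a deterministic algorithm making $M$ evaluations in dimension $d+M+1$. There is a matrix $U$ with the following properties. Let $\xi_1,\dots,\xi_M$ be the evaluation points and $\xi_{M+1}$ the returned point for the objective $F(U^T\cdot)$, and put $\zeta_k=U^T\xi_k$.*

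*(i) The $i$th entry of $\zeta_k$ is zero unless $i$ is exposed at some $\zeta_l$ with $l<k$.*

*(ii) The columns of $U$ whose index is exposed at some $\zeta_k$ are orthonormal, and the others are zero.*

*In particular, $\partial_i^2F(\zeta_k)<0$ implies $\lambda_{\min}[U\nabla^2F(\zeta_k)U^T]\le\partial_i^2F(\zeta_k)$.*

**Proof.** Start with $U=0$. When $\xi_k$ is produced, compute $\zeta_k$. Give each newly exposed coordinate a unit column orthogonal to the other columns and to $\xi_1,\dots,\xi_k$. Answer with $F(\zeta_k)$, $U\nabla F(\zeta_k)$ or $U\nabla^2F(\zeta_k)U^T$, as requested. Columns assigned later change neither $\zeta_k$ nor these answers. $\square$

**Lemma A.3.** *Let $\eta\in(\frac23,\frac34]$, and let $M$ be large enough, depending on $\eta$. For every deterministic algorithm making $M$ Hessian evaluations and no others, there are a smooth function $\widetilde F$ and a matrix $U$ with $\|U\|\le1$ such that*
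$$\|\nabla^3\widetilde F\|\le C,\qquad\|\nabla^2\widetilde F\|\le M^{1-\eta}(\log M)^C,\qquad\|\nabla\widetilde F(0)\|\le C\sqrt M,$$
$$\widetilde F(0)-\inf_x\widetilde F(U^Tx)\le CM^\eta\log M.$$
*Moreover, on the objective $\widetilde F(U^T\cdot)$, the algorithm returns a point where the Hessian has an eigenvalue at most $-1$.*

**Proof.** *Construction.* Set
$$\ell=\lceil M^\eta\rceil,\qquad A=M^{1-\eta},\qquad\mu=\lceil\log_2M\rceil+1,\qquad B=1103\mu,\qquad R=533.$$
Consider a complete binary tree in which the two children of each node are labelled $\pm1$. Give a node $u$ of depth $d$ the weight $\ell_u=\ell\,2^{\lfloor d/B\rfloor}$. Stop the tree at the first depth $D$ at which the weight exceeds $M$. Then $D=O(\log^2M)$ and $\ell\le\ell_u\le2M$.

Fix a smooth nondecreasing $\beta$, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Fix also a smooth convex $\chi_0$ vanishing on $(-\infty,\frac12]$, with $\chi_0(1)=1$. Define $\delta$ by $(1+\delta)^D=1+1/R$, and define $\chi$ by $\chi(0)=0$ and
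$$\chi'(t)=\chi_0'(t)\big[1-\beta\big(\chi_0'(2)(t-1)/\delta\big)\big].$$
Then $\chi=\chi_0$ on $(-\infty,1]$ and $1\le\chi\le1+\delta$ on $[1,\infty)$. The first three derivatives of $\chi$ are $O(D^2)$.

Each node $u$ carries variables $z_u\in\mathbb R$ and $y_u\in\mathbb R^{2\ell_u}$. Put
$$t_u=\frac{z_u}{\sqrt{\ell_u}},\qquad q_u=\frac1{\ell_u}\sum_{i>\ell_u}y_{u,i}^2,\qquad b_u=\beta(q_u),\qquad a_u=\prod_{w\prec u}b_w\,\chi(s_{w,u}t_w).$$
The product runs over the strict ancestors $w$ of $u$, and $s_{w,u}$ is the label of the child of $w$ leading to $u$. Define
$$W_u=R\ell_ub_u+P_{2\ell_u}(y_u),\qquad F=\sum_u\Big\{Az_u^2+\ell_ub_u\big[R-(A+1)\omega(t_u)\big]-a_uW_u\Big\}.$$
Note that $F(0)=0$, $\nabla F(0)=0$ and $0\le a_u\le1+1/R$.

Call $u$ *active* at a point if $a_u>0$ there. Since $\chi(t)\chi(-t)=0$, the active nodes form a path starting at the root. Since $\beta$ and $\chi$ are flat at their zeros, all derivatives of $a_u$ vanish where $u$ is inactive.

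*Smoothness.* For $k=1,2,3$, the $k$th derivatives of $b_u$ and $\omega(t_u)$ are $O(\ell_u^{-k/2})$. The first two terms in the braces involve disjoint variables for different nodes. Their sum thus has second derivative $O(A)$ and third derivative $O(A\ell^{-1/2})=o(1)$.

The product rule gives $\|\nabla^ka_u\|\le(\log M)^C\ell^{-k/2}$ for $k=1,2,3$. Lemma A.1(i) gives $\|\nabla^kW_u\|\le CM^{1-k/2}$ for $k=0,1,2$, and $\|\nabla^3W_u\|\le C$. Now apply Leibniz's rule to $\nabla^k\sum_ua_uW_u$ for $k=2,3$. The part $\sum_ua_u\nabla^kW_u$ is block diagonal, hence $O(1)$. The other terms come from at most $D+1$ active nodes, and their total norm is at most $(\log M)^CM\ell^{-k/2}$. As $\eta>\frac23$, this is $o(1)$ for $k=3$. The required bounds on second and third derivatives therefore hold for $F$.

*The explored subtree.* Apply Lemma A.2 to $F$. Call $u$ *opened* if $q_u>0$ at one of $\zeta_1,\dots,\zeta_{M+1}$.

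Near a point where $q_u=0$, the factor $b_u$ vanishes identically, so $F$ depends on $y_u$ only through $-a_uP_{2\ell_u}(y_u)$. Coordinates of $y_u$ can be exposed at such a point only if $u$ is active, and $u$ is then the last active node. By Lemma A.1(ii), the largest exposed index of $y_u$ grows by at most one at that point.

Before $q_u$ can be positive, an index above $\ell_u$ must have been exposed. An opened node $u$ is therefore the last active node at more than $\ell_u$ of the points $\zeta_1,\dots,\zeta_M$. Hence the opened nodes have total weight at most $M$, and none has depth $D$.

Let $S$ consist of the root and the children of the opened nodes. Every node that is active at some $\zeta_k$ lies in $S$, and hence so does every opened node. Thus $S$ is a rooted subtree, and
$$\sum_{u\in S}\ell_u\le\ell+4M\le5M.\tag{A.1}$$
For $u\notin S$, no coordinate of $y_u$ is ever exposed, so that $y_u=0$ on the range of $U^T$.

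*Negative curvature.* Consider the point $\zeta_{M+1}$ and start from the root. As long as the current node satisfies $|t_u|\ge1$ and $\min_i|y_{u,i}|\ge1$, move to its child labelled $\operatorname{sign}t_u$. This child exists because $u$ is opened. The walk stops at a node $u$ with $a_u\ge1$, in one of two cases.

In the first case, $\min_i|y_{u,i}|\ge1$ and $|t_u|<1$. Then $b_u=1$. Since $\chi$ is convex on $[-1,1]$ and every $W_w$ is nonnegative,
$$\partial^2F/\partial z_u^2\le2A-2(A+1)=-2.$$

In the second case, let $i$ be the first index with $|y_{u,i}|<1$. As a function of $y_u$ alone,
$$F=\text{constant}-a_uP_{2\ell_u}(y_u)-Eb_u,$$
where
$$E=(a_u-1)R\ell_u+(A+1)\ell_u\omega(t_u)+\sum_{w\succ u}\hat a_wW_w$$
and $\hat a_w$ is $a_w$ with the factor $b_u$ omitted. At most $D$ of the $\hat a_w$ are nonzero, so $0\le E\le C(A+D)M$. Furthermore $\beta'\ge0$, $\partial_i^2q_u\ge0$ and $|\partial_iq_u|\le2/\ell_u$, which give $\partial_i^2b_u\ge-C\ell^{-2}$. Lemma A.1(iii) now yields
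$$\partial_i^2F\le-2+C(A+D)M\ell^{-2}\le-1$$
for large $M$, again because $\eta>\frac23$. In both cases, Lemma A.2 gives the required eigenvalue.

*The linear term.* For $u\in S$, let $s_u$ be the label of a child whose subtree contains the most nodes of $S$, and call that child *heavy*, as in [14]. Take $s_u=1$ if $u$ has no child in $S$. Moving to a non-heavy child at least halves the subtree's size in $S$. A path from the root within $S$ thus makes at most $\log_2|S|\le\mu-1$ such moves. Define
$$\widetilde F=F+46\sum_{u\in S}s_u\sqrt{\ell_u}\,z_u .$$
The Hessian is unchanged, and so is the run of the algorithm. By (A.1), $\|\nabla\widetilde F(0)\|\le46\sqrt{5M}$.

It remains to bound $\widetilde F$ from below on the range of $U^T$. There, a node outside $S$ contributes $Az_u^2\ge0$. Write the contribution of a node $u\in S$, including its linear term, as $\ell_u\theta_u$. Since $At^2-(A+1)\omega(t)\ge t^2-4$, we have
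$$\theta_u\ge(1-b_u)At_u^2+b_u(t_u^2-4+R)+46s_ut_u-a_uW_u/\ell_u .$$

If $u$ is inactive, the identity $R=4+23^2$ gives $\theta_u\ge-529/A$. By (A.1), the inactive nodes contribute at least $-2645M^\eta$ in total.

If $u$ is active, then $a_uW_u/\ell_u\le(1+1/R)(Rb_u+16)\le Rb_u+18$. Therefore
$$\theta_u\ge t_u^2+46s_ut_u-22\ge-551.$$
If its heavy child is also active, then $s_ut_u>\frac12$, and so $\theta_u\ge1$.

The active nodes in $S$ form a path $u_0,\dots,u_e$ from the root, and all but at most $\mu$ of them have $\theta_u\ge1$. The exceptional ones contribute at least $-551\mu\,\ell_{u_e}$. If $e<B$, this equals $-551\mu\ell$. If $e\ge B$, the last $B$ nodes of the path have weight at least $\ell_{u_e}/2$, and at least $1102\mu$ of them have $\theta_u\ge1$. The path's total contribution is then nonnegative.

Hence $\widetilde F(U^Tx)\ge-551\mu\ell-2645M^\eta$ for every $x$, while $\widetilde F(0)=0$. $\square$
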